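# Linear Delay Compensation for the Nonlinear ARZ Traffic Model: An Exact Local Stability Test and Finite Delay Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear predictor stabilizes the linearized Aw-Rascle-Zhang (ARZ) model under any known input delay. We determine what remains of this for the nonlinear model. The setting is a congested equilibrium, constant inflow and delayed ramp metering at the outlet. Stabilization means local exponential stability in the supremum norm, for entropy solutions of bounded variation. The controllers are linear, time-invariant, have finite memory, and consist of finitely many point values and integral terms.

We prove that such a controller stabilizes the nonlinear model if and only if both the linearized loop and an explicit Burgers-type difference equation are exponentially stable. Let $c$ be the reflection gain and $T$ the duration of one round trip of a wave. If $c<1$, the controller of Cao, Xu and Liu stabilizes the nonlinear model for every delay $D$. If $c>1$, no state feedback of this class does so for large $D$: the memory of a stabilizing controller must grow at least like $c^{D/T}$. For $c>1$ we also find the exact delay at which the finite-time predictor stops stabilizing.

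## 1. Introduction

Stop-and-go waves on a freeway are commonly described by the ARZ model [1, 2], a pair of nonlinear hyperbolic balance laws. Yu and Krstic [3] designed ramp-metering laws for its linearization by backstepping. As in most of the subsequent literature, the controller is linear, while the traffic it is meant for is nonlinear and forms shocks.

Input delays are handled by predictor feedback [4], which was applied to in-domain control of traffic in [5]. Cao, Xu and Liu [6] treat ramp metering with an arbitrarily large delay. They stabilize the linearized model under the small-gain condition $|kk_0|<1$ on the boundary reflections, and they support the nonlinear case by simulations. In the linear theory this condition is dispensable, since a predictor that also cancels the outlet reflection gives finite-time convergence for every gain and every delay. This leaves a basic question: can linear feedback compensate an arbitrarily large delay in the nonlinear model?

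Linearization has been justified for classical solutions under delay-free backstepping [7]. For entropy solutions, sufficient dissipativity conditions are known for static boundary feedback [8, 9]. Coron and Nguyen [10] showed that a stable linearization need not imply nonlinear $C^1$ stability. For gains above one, small errors in the delay destabilize the linear loop [11], and in one example viscosity restores robustness [12]. These results do not answer the question, which concerns an exactly known delay and an exact model.

The paper makes three contributions, for the controllers and the notion of stability defined in Section 2.

First, Theorem 1 gives a necessary and sufficient stability test. Waves of amplitude $\varepsilon$ and wavelength $\varepsilon$ are distorted at leading order while crossing the road, however small $\varepsilon$ is. They obey a profile equation, and its instability is the only obstruction that linearization misses.

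Second, Theorem 2 shows that the small-gain threshold of [6] is intrinsic. For $kk_0<1$, linear state feedback compensates every delay. For $kk_0>1$, it compensates only a bounded set of delays.

Third, Theorem 3 shows that for $c=kk_0>1$ the finite-time predictor stabilizes the nonlinear model exactly when
$$D<\frac{L}{v^\star}+\frac{4c}{(1+c)^2}\,\frac{L}{\gamma p^\star-v^\star}.$$

Two classical ideas enter the proofs. The reduction of weak short waves to Burgers' equation comes from nonlinear geometric optics [13]. Theorem 2 is related to stabilization by stable controllers [14], whose order can be forced to be large [15]. Here it is the shocks that force the controller's own difference equation to be stable.

Section 2 formulates the problem and Section 3 proves the results. Section 4 evaluates them for the freeway parameters of [6], and Section 5 concludes.

**Notation.** The symbol $\|\cdot\|$ denotes the $L^\infty$ norm, and weak convergence means weak-$*$ convergence. The constants $C,\lambda>0$ may change from line to line. For Lipschitz $h:\mathbb R\to\mathbb R$, put
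$$S_\sigma h(\xi)=\min_\zeta\Big\{h(\zeta)+\frac{(\xi-\zeta)^2}{2\sigma}\Big\},\qquad \mathcal S_\sigma h'=(S_\sigma h)'.$$
These are the Hopf–Lax semigroup and the entropy semigroup of Burgers' equation [16, Sections 3.3–3.4]. The map $\mathcal S_\sigma$ fixes constants, $0\le h-S_\sigma h\le\sigma\|h'\|^2/2$, and
$$\|\mathcal S_\sigma(Z+\tilde Z)\|\le\|\mathcal S_\sigma Z\|+\|\tilde Z\|,\qquad \|\mathcal S_\sigma h'\|^2\le\frac2\sigma(\sup h-\inf h).\tag{1}$$

## 2. Problem formulation

### 2.1. ARZ model

Let $V(\rho)=v_f-p(\rho)$, where $p(\rho)=v_f(\rho/\rho_m)^\gamma$. Fix an equilibrium with $v^\star=V(\rho^\star)>0$, and write $p^\star=p(\rho^\star)$. We assume congestion, that is, $\mu:=\gamma p^\star-v^\star>0$. The state variables are
$$z=v-v^\star,\qquad w=v-V(\rho).$$
On $0<x<L$ the model reads
$$\rho_t+(\rho v)_x=0,\qquad(\rho w)_t+(\rho vw)_x=-\rho w/\tau.\tag{2}$$
The boundary conditions are those of [6], with the input rescaled by a constant:
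$$(\rho v)(0,t)=\rho^\star v^\star,\qquad v(L,t)=\frac{(\rho v)(L,t)}{\rho^\star}+\frac{v^\star}{\gamma p^\star}\,U(t-D),\qquad D>0.\tag{3}$$

Label the vehicles by $n=N(x,t)$, where $dN=\psi\rho\,(v\,dt-dx)$ and $\psi=1/(\rho^\star\gamma p^\star)$. This bi-Lipschitz change of variables preserves weak solutions [17]. In the coordinates $(n,t)$, system (2) becomes
$$z_n+F(z-w)_t=0,\qquad w=\omega(n)e^{-t/\tau},\tag{4}$$
where
$$F(r)=\frac1\psi\Big(\frac1{V^{-1}(v^\star+r)}-\frac1{\rho^\star}\Big)=r+\frac\chi2r^2+O(r^3),\qquad\chi=\frac{1+\gamma}{\gamma p^\star}>0.$$

An *entropy solution* on a time interval $J$ is a weak solution of (2)–(3) with the following properties. It takes values in a fixed small neighborhood of the equilibrium. Its variation along lines $t=\mathrm{const}$ and $x=\mathrm{const}$ is uniformly bounded on compact time intervals. Finally, for constants $\ell$ it satisfies Kruzhkov's inequalities [18] for (4):
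$$\partial_n(z-\ell)_\pm+\partial_t\big(F(z-w)-F(\ell-w)\big)_\pm\pm\mathbf 1_{\pm(z-\ell)>0}\,\partial_tF(\ell-w)\le0.\tag{5}$$
This is the usual condition that vehicles crossing a shock lose speed. We take the representative whose restrictions to horizontal and vertical lines depend continuously in $L^1$ on the line.

### 2.2. Linearizing the ARZ model

Set
$$k_0=\frac\mu{v^\star},\qquad k=e^{-L/(\tau v^\star)},\qquad c=kk_0,\qquad T=\frac L{v^\star}+\frac L\mu.$$
Near the equilibrium, (3) is equivalent to $w=g_0(z)$ at $x=0$ and $z=g_1(w,U(t-D))$ at $x=L$, with smooth functions
$$g_0(z)=-k_0z+O(z^2),\qquad g_1(w,u)=w+u+O(w^2+u^2).\tag{6}$$
The linearized model is therefore
$$\begin{aligned}&w_t+v^\star w_x=-w/\tau,&&z_t-\mu z_x=-w/\tau,\\&w(0,t)=-k_0z(0,t),&&z(L,t)=w(L,t)+U(t-D).\end{aligned}\tag{7}$$
The variables of [6] are a common multiple of $e^{x/(\tau v^\star)}w$ and $z$.

### 2.3. Linear feedback under an arbitrarily large input delay

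A *linear feedback with memory $R\ge0$* is a law
$$U(t)=\sum_ia_iU(t-d_i)+\sum_ib_i\,y_i(t-r_i)+I(t),\qquad t>0.\tag{8}$$
The sums are finite, $0<d_i\le D+R$ and $0\le r_i\le R$. Each $y_i$ is either $z(x_i,\cdot)$ with $0\le x_i<L$, or $w(x_i,\cdot)$ with $0\le x_i\le L$.

The term $I(t)$ is a finite sum of integrals with time-invariant integrable kernels. They are integrals of $U$ over $[t-D-R,t]$, or of $z,w$ along horizontal or vertical segments of $[0,L]\times[t-R,t]$. The case $R=0$ is *state feedback*, which uses the present traffic and the inputs still in transit.

A closed-loop solution is an entropy solution starting at time $-R$, together with an input of locally bounded variation that starts at $-R-D$ and satisfies (8). Its part in $t\le0$ is the initial datum. Define
$$\Omega(t)=\sup_{t-R\le t'\le t}\big(\|z(\cdot,t')\|+\|w(\cdot,t')\|\big)+\|U\|_{L^\infty(t-R-D,\,t)}.$$
The feedback *stabilizes the ARZ model* if there are $\varepsilon_0,C,\lambda>0$ such that every initial datum with $\Omega(0)\le\varepsilon_0$ has a global closed-loop solution satisfying
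$$\Omega(t)\le Ce^{-\lambda t}\Omega(0).\tag{9}$$
The variation of the datum need not be small. The feedback *stabilizes the linearization* if (9) holds for all solutions of (7)–(8) with bounded data.

Two state feedbacks are of particular interest. Let $(\hat z,\hat w)$ be the state at time $t+D$ computed by (7) from the traffic at time $t$ and the inputs in transit. Consider
$$U(t)=\frac1{\tau\gamma p^\star}\int_0^L(\hat w-\hat z)\,dx-\iota\,\hat w(L),\qquad\iota\in\{0,1\}.\tag{10}$$
Along (7), the backstepping variable $\beta=z-(\tau\gamma p^\star)^{-1}\int_0^x(w-z)\,dy$ satisfies $\beta_t=\mu\beta_x$, and $w(L,t)=-c\,\beta(L,t-T)$ for $t>T$. Under (10), $\beta(L,t)=(1-\iota)w(L,t)$ for $t>D$.

For $\iota=0$, (10) is the controller of [6] in predictor form, and it stabilizes the linearization if $c<1$. For $\iota=1$ it is the delay-compensated version of the design in [3], which we call the *finite-time predictor*. It brings the linearization to rest at time $D+T$, for all $c$ and $D$.

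Both laws have the form (8). To see this, write $D=mT+D'$ with $m$ an integer and $0\le D'<T$. Following characteristics backward gives
$$\hat w(L)=\sum_{i=1}^m(-c)^iU(t-iT)+(-c)^my(t)+\text{integrals of the source term},\tag{11}$$
where
$$y(t)=\begin{cases}e^{-D'/\tau}\,w(L-v^\star D',t),&D'\le L/v^\star,\\-c\,z\big(\mu(D'-L/v^\star),t\big),&D'>L/v^\star.\end{cases}$$
The integrals in (10)–(11) are continuous linear functionals of the data in $L^1$, so they have bounded kernels.

**Remark 1.** The proofs below are unaffected if sensors report smooth functions of $(\rho,v)$ that agree with $z,w$ to first order. For the same reason, a measurement of $z(L,t)$ counts as $w(L,t)+U(t-D)$.

## 3. Main results

### 3.1. Small entropy solutions

**Lemma 1.**

(i) *Every entropy solution satisfies, for $t_0\le t$,*
$$\|w(\cdot,t)\|\le\max\big\{\|w(\cdot,t_0)\|,\ \|w(0,\cdot)\|_{L^\infty(t_0,t)}\big\},$$
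$$\|z(\cdot,t)\|\le\max\big\{\|z(\cdot,t_0)\|,\ \|z(L,\cdot)\|_{L^\infty(t_0,t)}\big\}+\frac1\tau\int_{t_0}^t\|w(\cdot,t')\|\,dt'.$$
*The terms at time $t_0$ can be omitted if $t-t_0\ge2T$.*

(ii) *Fix a feedback (8) and $t_1>0$. If $\Omega(0)$ is small, a closed-loop solution exists, and every closed-loop solution extends to $t_1$ with $\Omega\le C\Omega(0)$ on $[0,t_1]$. The analogous statement holds for a small prescribed input of bounded variation.*

(iii) *Let $d=\min\{1,L-x,t-\inf J\}$. Then $\partial_tz\le C/d$ in the sense of distributions, both in the coordinates $(n,t)$ and on each line $x=\mathrm{const}<L$.*

*Proof.* (i) The first bound holds because $|w|$ decreases along vehicles. For the second, let $\ell(t)$ be its right-hand side, with the maximum taken over the whole interval under consideration. Then $\partial_tF(\ell-w)\ge0$. By approximating $\ell$ with step functions, (5) holds for this $\ell$. In the original coordinates it gives
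$$E_t+(\Lambda E)_x\le0,\qquad E=\rho\big(F(z-w)-F(\ell-w)\big)_+,$$
where $\Lambda$ is uniformly close to $-\mu$. Integration over trapezoids gives $E=0$, and the lower bound is symmetric. The same integration shows that the initial term is not needed after time $2L/\mu$. It also shows that the outlet term is not needed to bound $z(0,t)$ when $t-t_0\le L/(2\mu)$.

(ii) Let $K\ge1$ be a Lipschitz constant of $g_0,g_1$. Take a time step $t_*\le\min\{D,L/(2\mu),L/(2v^\star),\tau/(2K)\}$. During one step the delayed input is already known. Let $M$ bound this input and the starting state. By the proof of (i),
$$\sup\|w\|\le M+K\big(M+t_*\tau^{-1}\sup\|w\|\big).$$
Hence $w$ and $z$ are bounded by $CM$ on the step. Equation (8) is a linear Volterra difference equation for $U$, and it yields an input of bounded variation with the required bound.

For existence on one step, use front tracking with operator splitting [19, 20]. Backward fronts change only $z$, and forward fronts change only $w$. Crossings preserve both jumps, and merging fronts add their jumps. No front crosses the whole road during the step, so the number of fronts stays finite. A relaxation step is the linear map
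$$(z,w)\mapsto\big(z-(1-e^{-\Delta t/\tau})w,\ e^{-\Delta t/\tau}w\big).$$
Thus the approximations obey the same supremum bound.

Give each jump a weight that grows affinely from $1$ at the end where its family enters the road to $2K$ at the end where it leaves. The weighted variation grows at most exponentially, apart from a contribution bounded by $K$ times the variation of the input. Each reflection lowers it by at least the size of the incoming jump. So the variation in $x$ and the total reflected strength are bounded. Since each family moves in one direction, the variation on vertical lines is bounded too. Helly's theorem gives an entropy solution, with convergence of the boundary traces.

(iii) A backward trapezoid of determinacy for (4), of height comparable to $d$, fits in the domain. The flux is smooth in $(t,z)$ and has bounded variation in the evolution variable $n$. Kruzhkov's local uniqueness proof therefore applies, with the mollification in $n$ removed first. So on the trapezoid $z$ is the vanishing-viscosity limit of a Cauchy problem with extended data and coefficients. For the viscous solutions, $P=z_t$ satisfies
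$$P_n+F'P_t+F''(P-w_t)^2-F'w_{tt}=\varsigma P_{tt},$$
where $\varsigma$ is the viscosity. Since $F''\ge\chi/2$ and $w_t,w_{tt}$ are bounded, the maximum principle gives Oleinik's bound $P\le C/d$.

By the chain rule for functions of bounded variation, $z_n=-\bar F'(z_t+w/\tau)$ as measures, where $\bar F'$ is a Borel function close to $1$. Hence $z_t+bz_n\le C/d$ for every constant $b\in[0,1/\sup F']$. The curves $x=\mathrm{const}$ have slopes $dn/dt$ close to $v^\star/(v^\star+\mu)$, which lies inside this range. Mollifying and integrating along them proves the claim for almost every $x$. It follows for every $x<L$ by $L^1$ continuity. ∎

Call a sequence of entropy solutions *small* if $z_j,w_j,U_j$ are $O(\varepsilon_j)$ on compact time intervals, where $\varepsilon_j\to0$.

**Lemma 2.** *For a small sequence, a subsequence of $(z_j,w_j,U_j)/\varepsilon_j$ converges weakly to a solution of (7). Integrals along horizontal and vertical segments, against fixed integrable kernels, converge locally uniformly in time. In particular, initial data and (8) pass to the limit.*

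*Proof.* Up to constants and errors $O(\varepsilon_j^2)$, the conserved quantities and the fluxes in (2) are linear functions of $(z_j,w_j)$. Both linear maps are invertible, because $v^\star,\mu\ne0$. By (2), the scaled integrals over segments are uniformly Lipschitz in the position of the segment, up to $O(\varepsilon_j)$. The Arzelà–Ascoli theorem, density of step functions in $L^1$, and (6) give the result. ∎

A small sequence is *null* if its scaled weak limit is zero. By uniqueness for the linear problem, this is so whenever its scaled data tend weakly to zero. For a null sequence, $I_j=o(\varepsilon_j)$ locally uniformly.

### 3.2. The profile equation

Put $\Gamma=(1+\gamma)L/\mu^2$. We say that functions $f_j$ of time have the *profile* $Z\in L^\infty(\mathbb R)$ at times $t_j$ if
$$\varepsilon_j^{-1}f_j(t_j+\Gamma\varepsilon_j\xi)\rightharpoonup Z(\xi)\quad\text{on bounded intervals of }\xi.$$

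**Lemma 3.** *Consider a null sequence, and let $t_j\to t^*$ with $[t^*,t^*+T]$ in the interior of $J$. Suppose that $z_j(L,\cdot)$ has the profile $Z$ at $t_j$.*

(i) *For $x<L$, $z_j(x,\cdot)$ has the profile $\mathcal S_{1-x/L}Z$ at $t_j+(L-x)/\mu$. The $L^\infty(-1,1)$ norms of these rescaled traces have upper limit at most $\|Z\|$.*

(ii) *For $x\le L$, $w_j(x,\cdot)$ has the profile $-k_0e^{-x/(\tau v^\star)}\mathcal S_1Z$ at $t_j+L/\mu+x/v^\star$.*

*Proof.* Normalize $N_j(L,t_j)=0$. Since the sequence is null,
$$N_j(x,t)=\frac{v^\star(t-t_j)+L-x}{v^\star+\mu}+o(\varepsilon_j)\tag{12}$$
locally uniformly, and the gradient of the error is $O(\varepsilon_j)$. Introduce
$$\sigma=\frac{\mu n}L,\qquad\eta=\frac{\mu\,(t-t_j-n)}{\chi L\varepsilon_j},\qquad Z_j(\sigma,\eta)=\frac{z_j}{\varepsilon_j}.$$
By (4), $w_j/\varepsilon_j=W_j(\sigma)e^{-(t-t_j-n)/\tau}$ along the whole path of each vehicle, with $W_j$ bounded. The change of variables (12) converges uniformly together with its Jacobian. Nullity therefore gives $W_j\rightharpoonup0$.

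For bounded $\eta$, expanding $F$ in (4) gives
$$\partial_\sigma Z_j+\partial_\eta\Big[\tfrac12Z_j^2-W_jZ_j+\frac L{\mu\tau}W_j\eta+O(\varepsilon_j)\Big]=0.\tag{13}$$
The term $W_j^2/2$ has been dropped because it does not depend on $\eta$. Let $H_j$ be the potential with $H_j(0,0)=0$, $\partial_\eta H_j=Z_j$, and $-\partial_\sigma H_j$ equal to the bracket. These functions are locally uniformly Lipschitz, and their domains tend to $[0,1]\times\mathbb R$. A subsequence converges locally uniformly to a function $H$.

By Lemma 1(iii), $\partial_\eta Z_j\le C/\sigma$ on compact subsets of the open strip, for large $j$. Derivatives of uniformly semiconcave, uniformly convergent functions converge almost everywhere. Thus $Z_j\to H_\eta$ in $L^1_{\rm loc}$, and $W_jZ_j\rightharpoonup0$. We obtain
$$H_\sigma+\tfrac12H_\eta^2=0\ \text{ a.e.},\qquad H_{\eta\eta}\le C/\sigma,\qquad|H_\eta|\le C.$$
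A Lipschitz solution with this semiconcavity bound is given by the Hopf–Lax formula [16, Section 3.3.3]. Hence $H(\sigma,\cdot)=S_\sigma H(0,\cdot)$.

Now fix $x$, and let $t=t_j+(L-x)/\mu+\Gamma\varepsilon_j\xi$. By (12) and the choice of $\Gamma$,
$$\sigma=1-\frac xL+O(\varepsilon_j),\qquad\eta=\xi+o(1),\qquad\frac{d\sigma}{d\xi}=O(\varepsilon_j),\qquad\frac{d\eta}{d\xi}=1+O(\varepsilon_j).$$
Along this curve, $dH_j/d\xi=z_j/\varepsilon_j+O(\varepsilon_j)$. This holds for almost every $x$ by the chain rule, and then for every $x$ by continuity of traces. So the rescaled trace tends weakly to $H_\eta(1-x/L,\cdot)$. Taking $x=L$ gives $H_\eta(0,\cdot)=Z$. The limit is thus independent of the subsequence, which proves the first part of (i).

For $x<L$, the $\xi$-derivatives of the rescaled traces are uniformly bounded above, by Lemma 1(iii). A value above $\|Z\|+\delta$ would force values above $\|Z\|+\delta/2$ on an interval of fixed length to its left. A value below $-\|Z\|-\delta$ has the analogous effect to its right. Either contradicts the weak convergence, since $\|\mathcal S_\sigma Z\|\le\|Z\|$.

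At $x=0$, (ii) follows from (i) and (6). By (12), the vehicle passing $x$ at time $t_j+L/\mu+x/v^\star+\Gamma\varepsilon_j\xi$ entered at time $t_j+L/\mu+\Gamma\varepsilon_j\xi'$, where $\xi'=\xi+o(1)$ and $d\xi'/d\xi=1+O(\varepsilon_j)$. Meanwhile its value of $w$ was multiplied by $e^{-x/(\tau v^\star)}+o(1)$. This proves (ii) for all $x$. ∎

Lemma 3 associates three numbers with each sensor in (8):

| Sensor $y_i$ | $\tilde b_i$ | $\sigma_i$ | $\tilde r_i$ |
|---|---|---|---|
| $z(x_i,\cdot)$ | $b_i$ | $1-x_i/L$ | $r_i+(L-x_i)/\mu$ |
| $w(x_i,\cdot)$ | $-b_ik_0e^{-x_i/(\tau v^\star)}$ | $1$ | $r_i+L/\mu+x_i/v^\star$ |

Note that $\sigma_i>0$ and $0<\tilde r_i\le R+T$. The *profile equation*, for $Z(t),Y(t)\in L^\infty(\mathbb R)$, is
$$Z(t)=-c\,\mathcal S_1Z(t-T)+Y(t-D),\qquad t>-R,\tag{14}$$
$$Y(t)=\sum_ia_iY(t-d_i)+\sum_i\tilde b_i\,\mathcal S_{\sigma_i}Z(t-\tilde r_i),\qquad t>0.\tag{15}$$
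Its data are the values of $Z$ on $(-R-T,D]$. They determine the initial values of $Y$ through (14). Each later value depends on finitely many data, so no regularity in $t$ is required. We call the profile equation *stable* if all its solutions with bounded data satisfy
$$\|Z(t)\|\le Ce^{-\lambda t}\sup_{-R-T<t'\le D}\|Z(t')\|.$$

Define
$$Q(s)=1-\sum_ia_ie^{-d_is},\qquad\Delta(s)=Q(s)(1+ce^{-Ts})-e^{-Ds}\sum_i\tilde b_ie^{-\tilde r_is}.\tag{16}$$

**Lemma 4.** *If the profile equation is stable, then the scalar equation $u(t)=\sum_ia_iu(t-d_i)$ is exponentially stable in the supremum norm. Moreover, neither $Q$ nor $\Delta$ has a zero with $\operatorname{Re}s>0$.*

*Proof.* Profiles that are constant in $\xi$ are fixed by $\mathcal S_\sigma$. They solve the linear difference equation with characteristic function $\Delta$, which proves the claim about $\Delta$.

Let $u$ solve the scalar equation for $t>0$, with bounded values on $(-R-D,0]$ and zero values before. Take the data $Z(t)=u(t-D)\cos(j\xi)$ and let $j\to\infty$. By (1), for $\sigma>0$ the map $\mathcal S_\sigma$ sends a function $u\cos(j\xi)+o(1)$ to $o(1)$ in $L^\infty$. By induction through (14)–(15), $Z(t)=u(t-D)\cos(j\xi)+o(1)$ for each fixed $t$. So $u$ inherits the exponential estimate, and the claim about $Q$ follows. ∎

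### 3.3. Stability analysis

**Theorem 1.** *A linear feedback (8) stabilizes the ARZ model if and only if it stabilizes the linearization and its profile equation (14)–(15) is stable. In that case every closed-loop solution with small $\Omega(0)$ extends globally and satisfies (9).*

*Proof.* We prove sufficiency in two steps, and then necessity.

*Step 1: null sequences decay.* Consider closed-loop solutions with $\Omega_j(0)\le\varepsilon_j\to0$ whose scaled data tend weakly to zero. By Lemmas 1 and 2, they form a null sequence on every bounded time interval. The constants in this step do not depend on the sequence.

Put $t_0=R+T+1$, and let $t_j\to t^*>t_0+D$. When (14)–(15) is started at $t_0$, finitely many times $t$ enter the computation of $Z(t^*)$. Pass to a subsequence along which $z_j(L,\cdot)$ and $U_j$ have profiles $Z(t)$ and $Y(t)$ at the corresponding times $t+t_j-t^*$.

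By Lemma 3, (6) and $I_j=o(\varepsilon_j)$, these profiles satisfy (14)–(15). Their data lie at times in $(1,t_0+D]$, so Lemma 1(ii) bounds them independently of $t^*$. Hence $\|Z(t^*)\|\le Ce^{-\lambda t^*}$.

The sequence $t_j$ was arbitrary. The second part of Lemma 3(i), and Lemma 1(ii) for bounded $t$, therefore give
$$\limsup_j\ \varepsilon_j^{-1}\|z_j(x,\cdot)\|_{L^\infty(t,t+1)}\le Ce^{-\lambda t}\qquad\text{for each }x<L.\tag{17}$$
By the inlet condition and Lemma 1(i), the same bound holds for $w_j$, uniformly over the road. It then holds for $U_j-\sum_ia_iU_j(\cdot-d_i)$, by (8).

By Lemma 4 it holds for $U_j$, with a smaller $\lambda$. Indeed, split the forcing into pieces supported on intervals of length $\min d_i$; after its interval, each piece generates a solution of the homogeneous scalar equation. The outlet condition and Lemma 1(i) now give the bound for $z_j$, uniformly over the road. Thus there is a time $t_2$, independent of the sequence, with
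$$\limsup_j\Omega_j(t_2)/\varepsilon_j\le1/4.$$

*Step 2: general data.* Measure the weak size of the state by
$$\Theta(t)=\sup_{x,\,t'}\Big(\Big|\int_0^xz(y,t-R)\,dy\Big|+\Big|\int_0^xw(y,t-R)\,dy\Big|+\Big|\int_{t-R-D}^{t'}U\Big|\Big),$$
where $0\le x\le L$ and $t-R-D\le t'\le t$. There is $\delta>0$ such that
$$\Omega(t+t_2)\le\tfrac12\max\{\Omega(t),\Theta(t)/\delta\}\tag{18}$$
whenever the maximum is at most $\delta$. Otherwise, take counterexamples with $\delta_j\to0$, shift them to $t=0$, and let $\varepsilon_j$ be the maximum. Their scaled data tend weakly to zero, contradicting Step 1.

Now take any closed-loop solutions with $\varepsilon_j=\Omega_j(0)\to0$. Lemma 2 and linear stability give $\limsup_j\Theta_j(t)/\varepsilon_j\le Ce^{-\lambda t}$. By (18), the numbers $A_i=\limsup_j\Omega_j(it_2)/\varepsilon_j$ satisfy
$$A_0=1,\qquad A_{i+1}\le\tfrac12\max\{A_i,\ Ce^{-\lambda it_2}/\delta\}.$$
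So $A_i\le1/4$ for some index $i$ that does not depend on the sequence. Consequently $\Omega(it_2)\le\Omega(0)/2$ for every closed-loop solution with small $\Omega(0)$. Iteration and Lemma 1(ii) give global extension and (9).

*Step 3: necessity.* Assume that the feedback stabilizes the ARZ model. Given bounded data for the linearization, approximate the state at time $-R$ and the past input boundedly by step functions, and multiply them by $\varepsilon_j\to0$. By Lemma 2 and weak lower semicontinuity of norms, (9) passes to the linear solution.

Next, take a solution of the profile equation with data bounded by $M$, and fix $t^*>D$. Set to zero all data on which $Z(t^*)$ does not depend, and extend $Z$ by zero to earlier times. Let (14) define $Y(t)$ for all $t\le0$. These values are bounded by $(1+c)M$, and they vanish except at finitely many times in $(-R-T-D,0]$. After shifting all the times involved slightly to the left, we may assume that $Y$ is never evaluated at exactly $0$.

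Keep the road at equilibrium in the far past. Up to time $0$, apply an input consisting of one pulse at each of these times:
$$U_j(t+\Gamma\varepsilon_j\xi)=\varepsilon_jY_j(t)(\xi),\qquad|\xi|\le\varepsilon_j^{-1/2}.$$
Here the $Y_j(t)$ are step functions, bounded by $(1+c)M$, that converge almost everywhere to $Y(t)$. By Lemma 1(ii), this produces initial data with $\Omega_j(0)\le CM\varepsilon_j$, where $C$ does not depend on $t^*$. Continue them by closed-loop solutions satisfying (9).

The pulses have vanishing width, so the sequence is null. By Lemma 3 and induction in time, $z_j(L,\cdot)$ has the profile $Z(t^*)$ at $t^*$. Estimate (9) now gives $\|Z(t^*)\|\le CMe^{-\lambda t^*}$. ∎

**Remark 2.** Uniqueness of closed-loop entropy solutions is neither used nor claimed. The positive results apply to every solution, and the negative results exclude every selection of solutions.

### 3.4. The limit of linear delay compensation

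We need an analogue of Carathéodory's coefficient inequality for exponential sums.

**Lemma 5.** *Let $f(s)=1+\sum_if_ie^{-u_is}$ be a finite sum with $0<u_i\le r$ and no zeros in $\operatorname{Re}s>0$. For large $\operatorname{Re}s$, expand $f'/f=\sum_{u>0}\alpha_ue^{-us}$. Then $|\alpha_u|\le r$ for all $u$.*

*Proof.* We may assume that $f$ is not constant and that $r$ is its largest exponent. Its zeros $s_l$ lie in a vertical strip. Hadamard's factorization gives a real constant $b$ with
$$\operatorname{Re}\frac{f'}f(s)=b+\Sigma(s),\qquad\Sigma(s)=\sum_l\operatorname{Re}\frac1{s-s_l}.$$
As $x\to+\infty$, we have $(f'/f)(x)\to0$ and $(f'/f)(-x)\to-r$. Termwise comparison gives $\Sigma(-x)=-(1+O(1/x))\Sigma(x)$. Hence $b=-r/2$, and $g=r/2+f'/f$ has nonnegative real part in $\operatorname{Re}s>0$.

The function $g$ is bounded for large $\operatorname{Re}s$. Harnack's inequality and gradient estimates then bound $\operatorname{Re}g$, $g'$ and $g$ on each half-plane $\operatorname{Re}s\ge x>0$.

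Let $\langle\cdot\rangle$ denote the mean over the line $s=x+iy$. By Cauchy's theorem, $\langle g(s)e^{us}\rangle$ does not depend on $x>0$. It equals $\alpha_u$ for $u>0$, $r/2$ for $u=0$, and $0$ for $u<0$. Therefore
$$|\alpha_u|e^{-ux}=\big|\langle2\operatorname{Re}g\cdot e^{iuy}\rangle\big|\le2\langle\operatorname{Re}g\rangle=r.$$
Let $x\to0$. ∎

**Theorem 2.**

(a) *If $c<1$, the controller of [6], that is, (10) with $\iota=0$, stabilizes the ARZ model for every $D>0$.*

(b) *If a linear feedback (8) with memory $R$ stabilizes the ARZ model, then*
$$c^{\lfloor D/T\rfloor}\le1+\frac{2(D+R)}T.\tag{19}$$
*In particular, if $c>1$ and $D$ is sufficiently large, no linear state feedback (8) stabilizes the ARZ model.*

*Proof.* (a) The linearization is stable by Section 2.3. The controller has no point terms, so its profile equation reduces to $Z(t)=-c\,\mathcal S_1Z(t-T)$. This is stable by (1), and Theorem 1 applies.

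(b) Let $m=\lfloor D/T\rfloor$, and assume $m\ge1$, since otherwise (19) is trivial. By Theorem 1 and Lemma 4, Lemma 5 applies to $Q$ with $r=D+R$, and to $\Delta$ with $r=D+R+T$.

By (16), the expansion of $\Delta/\big(Q\cdot(1+ce^{-Ts})\big)-1$ contains only exponents larger than $D$. Hence
$$\frac{\Delta'}\Delta-\frac{Q'}Q=T\sum_{i\ge1}(-c)^ie^{-iTs}+\text{terms with exponents larger than }D.$$
Comparing the coefficients of $e^{-mTs}$ gives $Tc^m\le(D+R+T)+(D+R)$. ∎

### 3.5. The critical delay of the finite-time predictor

For $0<\theta<1$, put $\sigma=1-\theta$ and $Gh=c\,(S_\sigma h-S_1h)$. Note that $Gh\ge0$.

**Lemma 6.** *Let $c>1$ and $\theta<4c/(1+c)^2$. Then $\sup G^nh\le Ce^{-\lambda n}\sup h$ for all bounded Lipschitz $h\ge0$.*

*Proof.* We propagate lower bounds backward in $n$, using an order-preserving map. For bounded, compactly supported $\phi\ge0$, define
$$A\phi(\xi)=\inf_{(\xi_i):\ \xi_0=\xi}\ \sum_{i\ge0}\Big[\frac{\phi(\xi_i)}c+\frac{(\xi_i-\xi_{i+1})^2}{2\theta}\Big],\qquad B\phi(\zeta)=\sup_\xi\Big[A\phi(\xi)-\frac{(\xi-\zeta)^2}{2\sigma}\Big].$$
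Then $B\phi\ge A\phi\ge0$, and $B\phi$ is bounded, compactly supported and lower semicontinuous. The map $B$ preserves order. It commutes with translations and with the dilations $\phi\mapsto r^2\phi(\cdot/r)$. For Lipschitz $h\ge0$,
$$Gh\ge\phi\quad\Longrightarrow\quad h\ge B\phi.\tag{20}$$
Indeed, $H=S_\sigma h\ge0$ satisfies $H\ge\phi/c+S_\theta H$. Choosing successive minimizers in $S_\theta H$ gives $H\ge A\phi$. Also $h(\zeta)\ge H(\xi)-(\xi-\zeta)^2/(2\sigma)$ for all $\xi$, which gives (20).

*Growth inside the support.* Fix an integer $m>4c$ and $0<\kappa_0<1/(4m)$. Let $\phi_0=\frac{\kappa_0}2(1-|\xi|)_+^2$, and suppose that $r=1-|\xi_0|>0$. A sequence that stays within $r/2$ of $\xi_0$ for $m$ steps costs at least $m\kappa_0r^2/(8c)$. Any other sequence costs at least $r^2/(8m)$, by the Cauchy–Schwarz inequality. Both numbers exceed $\phi_0(\xi_0)$. So $B\phi_0>\phi_0$ on $(-1,1)$, and $B^n\phi_0$ is nondecreasing in $n$.

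*Growth of the support.* Put $y=1+\xi$. Say that $\phi$ *has curvature* $\kappa>0$ if $\phi\ge\kappa y_+^2/2$ on some half-line $y\le r$ with $r>0$. For $P=\alpha y_+^2/2$ with $\alpha>0$, we compute
$$c\,(P-S_\theta P)=\kappa(\alpha)\frac{y_+^2}2,\qquad\kappa(\alpha)=\frac{c\theta\alpha^2}{1+\theta\alpha}.$$
The function $\kappa(\cdot)$ is an increasing bijection of $(0,\infty)$.

If $\phi$ has curvature $\kappa(\alpha)$, then $A\phi\ge P$ near $y=0$. To check this, consider first a sequence of finite cost that stays in $y\le r$. Its $i$th term is at least $P(y_i)-P(y_{i+1})$, and $P(y_i)\to0$, so its cost is at least $P(y_0)$. A sequence that leaves this half-line either visits $[r/2,r]$ or makes a jump longer than $r/2$. Its cost is then bounded below by a positive constant, which exceeds $P(y_0)$ for small $y_0$.

It follows that $B\phi(-1)>0$ if $\alpha\sigma>1$. If $\alpha\sigma<1$, then $B\phi$ has curvature $\alpha/(1-\sigma\alpha)$. The ratio of this new curvature to the old one is
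$$\frac{1+\theta\alpha}{c\theta\alpha(1-\sigma\alpha)}.$$
It exceeds $1$ exactly when $c\theta\sigma\alpha^2-(c-1)\theta\alpha+1>0$. The discriminant of this quadratic is $\theta\big((1+c)^2\theta-4c\big)$, which is negative. The ratio tends to infinity at both ends of $(0,1/\sigma)$, so its infimum exceeds $1$. If $\alpha\sigma=1$, a slightly smaller $\alpha$ gives an arbitrarily large new curvature.

Thus the curvature grows geometrically until $\alpha\sigma>1$. By symmetry, there is $K$ with $B^K\phi_0>\phi_0$ on the closed interval $[-1,1]$. Lower semicontinuity then gives $\Lambda>1$ with $B^K\phi_0\ge\Lambda^2\phi_0(\cdot/\Lambda)$. Iterating, we obtain
$$B^{nK}\phi_0\ge\Lambda^{2n}\phi_0(\cdot/\Lambda^n).\tag{21}$$

*Conclusion.* Suppose that $G^{nK+1}h(\xi_0)=\delta>0$. Then $S_\sigma G^{nK}h(\xi_0)\ge\delta/c$. With $r^2=\sigma\delta/c$, this gives
$$G^{nK}h(\xi)\ge\Big(\frac\delta c-\frac{(\xi-\xi_0)^2}{2\sigma}\Big)_+\ge r^2\phi_0\Big(\frac{\xi-\xi_0}r\Big).$$
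By (20) and (21), $\sup h\ge\kappa_0\sigma\delta\Lambda^{2n}/(2c)$. This is the required bound at the indices $nK+1$. The other indices follow from $\sup Gh\le c\sup h$. ∎

**Theorem 3.** *Let $c>1$. The finite-time predictor, that is, (10) with $\iota=1$, stabilizes the ARZ model if and only if*
$$D<D_c:=\frac L{v^\star}+\frac{4c}{(1+c)^2}\,\frac L\mu.$$

*Proof.* The linearization is stable for every $D$. By Theorem 1, it remains to examine the profile equation, which we read off from (11).

If $D\le L/v^\star$, then $Y(t-D)=c\,\mathcal S_1Z(t-T)$ for $t>D$. So $Z(t)=0$ for $t>D$, and the equation is stable.

If $L/v^\star<D<T$, put $\theta=\mu(D-L/v^\star)/L$ and $\sigma=1-\theta$. Then
$$Z(t)=c\,\big(\mathcal S_\sigma Z(t-T)-\mathcal S_1Z(t-T)\big).$$
A datum $h'$ therefore becomes $(G^nh)'$ after $n$ round trips. Suppose that $D<D_c$. We have $0\le Gh\le c\|h'\|^2/2$, so Lemma 6 and (1) give
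$$\|(G^{n+1}h)'\|^2\le C\sup G^nh\le Ce^{-\lambda n}\|h'\|^2,\qquad n\ge1.$$
Hence the equation is stable.

Suppose instead that $D_c\le D<T$. For $h_\kappa=\frac\kappa2(1-|\xi|)_+^2$, we have $S_\sigma h_\kappa=h_{\kappa/(1+\sigma\kappa)}$. Thus $Gh_\kappa=h_\kappa$ whenever
$$c\theta\kappa=(1+\sigma\kappa)(1+\kappa).$$
This equation has a positive root exactly when $c\theta\ge(1+\sqrt\sigma)^2$, which is equivalent to $\theta\ge4c/(1+c)^2$. So $Z(t)\equiv h_\kappa'$ is a nonzero stationary solution, and the equation is not stable.

Finally, if $D\ge T$, then $Q(s)=\sum_{i=0}^m(-ce^{-Ts})^i$ with $m=\lfloor D/T\rfloor\ge1$. It has zeros with real part $(\ln c)/T>0$, so Lemma 4 excludes stability. ∎

**Remark 3.** For $D_c\le D<T$, the profile $h_\kappa'$ is a single braking shock between two ramps. By Step 3 of Theorem 1, sufficiently small waves of this shape keep their amplitude for any prescribed number of round trips. This excludes (9), but we do not claim that such waves persist forever.

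**Remark 4.** Since $L/\mu=T/(1+k_0)<T/(1+c)$, we have
$$T-D_c<\frac{(c-1)^2}{(c+1)^3}\,T\le\frac2{27}\,T.$$
For $c\ge5$, (19) excludes every linear state feedback when $D\ge T$, because $5^m\ge2m+3$ for $m\ge1$. In that range of gains, the finite-time predictor tolerates more than $25/27$ of the delay that any linear state feedback (8) can tolerate.

## 4. Examples

We evaluate the formulas with the traffic parameters of the first example in [6]: $\gamma=1$, $v_f=40$ m/s, $\rho_m=150$ veh/km, $\rho^\star=120$ veh/km and $\tau=60$ s. Then $v^\star=8$ m/s, $\mu=24$ m/s and $c=3e^{-L/480\,\mathrm m}$. The threshold $c=1$ corresponds to $L\approx527$ m.

### 4.1. A long segment

For $L=1$ km, the length used in [6], we have $c\approx0.37$. Theorem 2(a) proves the local nonlinear stability suggested by the simulation there, for every delay.

### 4.2. A short segment

For $L=250$ m, we have $c\approx1.78$ and $T\approx41.7$ s. The finite-time predictor stabilizes the nonlinear model exactly for $D<D_c\approx40.8$ s. By (19), no linear state feedback (8) stabilizes it for $D\ge5T\approx208$ s. At $D=10T$, about seven minutes, a stabilizing feedback (8) would need more than 100 minutes of memory. In all these cases, state feedback brings the linearized model to rest in finite time.

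## 5. Conclusion

For linear feedback with finite memory, local exponential stability of the delayed nonlinear ARZ model is decided by two systems: the linearization and the profile equation. The second explains the role of the reflection gain. Linear state feedback compensates every delay when $kk_0<1$, and only bounded delays when $kk_0>1$. For the finite-time predictor, the limit is the explicit delay $D_c$.

We have not settled the borderline case $kk_0=1$. Inequality (19) is only a necessary condition, and we do not know whether a sufficiently long memory makes every delay tolerable. The impossibility results do not apply to nonlinear or time-varying controllers.
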